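# PDE-constrained Models with Neural Network Viscosity: Convergence and Cancellation of the Known Physics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint gradient descent is known to fit the data when a wide neural network forms the source term of a PDE. We study a network that corrects the viscosity of a channel or duct flow at fixed flow rate. If the true viscosity is smooth and close to the baseline, we prove that training in the infinite-width limit exists for all time and fits the velocity in $L^2$, and we compute the limit of the network. For a generic true viscosity, however close to the baseline, the network converges uniformly to *minus the baseline viscosity*. The trained model therefore predicts vanishing drag, and its viscosity eventually becomes negative at any higher Reynolds number. For explicit targets we prove a lower bound, with sharp exponent, showing that an accurate velocity forces an exponentially small viscosity. If the pressure gradient is prescribed instead of the flow rate, the same algorithm recovers the true viscosity.

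## 1 Introduction

We wish to calibrate a viscosity $a(x)$ by minimizing

$$J(a)=\frac12\int_U (u-h)^2\,dx, \tag{1.1}$$

where $h$ is a target velocity on the cross-section $U\subset\mathbb R^d$ of a channel or duct. The velocity $u$ and the constant pressure gradient $P$ solve

$$-\operatorname{div}(a\nabla u)=P\ \text{ in }U,\qquad u=0\ \text{ on }\partial U,\qquad \int_U u\,dx=1. \tag{1.2}$$

The target solves (1.2) for an unknown viscosity $a^\dagger$. The model viscosity is a known baseline $a_0$, such as the molecular viscosity $\nu$, plus a neural network:

$$a^N_t=a_0+f^N(\cdot,\theta_t),\qquad f^N(x,\theta)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad \beta\in(\tfrac12,1).$$

All parameters follow continuous-time gradient descent, with the gradient computed from the adjoint equation:

$$\dot\theta_t=-N^{2\beta-1}\nabla_\theta J(a^N_t). \tag{1.3}$$

This is the network and the algorithm of Sirignano, MacArt and Spiliopoulos [1]. They prove global convergence when the network is a source term and the objective consists of finitely many moments. They then train a closure for channel flow numerically, using the objective (1.1) and adjusting the pressure gradient to hold the flow rate fixed. We ask how far their theory extends toward this application, and whether convergence of the velocity can be improved to recovery of the closure.

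Every positive multiple of $a^\dagger$ minimizes (1.1). When $a^\dagger$ is close to $a_0$, one might expect training to select a multiple close to one. Let $a_t$ be the limit of $a_t^N$ as $N\to\infty$, and let $\mathcal H$ be the Hilbert space of the neural tangent kernel. For smooth $a^\dagger$ near $a_0$, we prove that $J(a_t)\to0$ and

$$\lim_{t\to\infty}a_t=\frac{\|a_0\|_{\mathcal H}}{\|a^\dagger\|_{\mathcal H}}\;a^\dagger, \tag{1.4}$$

where $\|a^\dagger\|_{\mathcal H}=\infty$ if $a^\dagger\notin\mathcal H$. A generic smooth function lies outside $\mathcal H$, so the selected multiple is generically zero. For example, if $a_0=\nu$ and the true correction is $\varepsilon e^{-1/|x-x_0|}$, with $x_0\in U$ and $\varepsilon>0$ arbitrarily small, the learned correction is $-\nu$.

The proof has three steps. First, scale invariance conserves $\|a_t\|_{\mathcal H}$, so a target outside $\mathcal H$ can be fitted only if the equation degenerates. Second, we introduce a new clock in which the degeneration is at most polynomial while the objective decays logarithmically. Third, a stability estimate and an inverse inequality in $\mathcal H$ show that $a_t$ keeps its shape as it shrinks. This rules out a loss of ellipticity in finite time.

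### 1.1 Applications and Earlier Work

Riedl, Sirignano and Spiliopoulos [2] extend [1] to semilinear parabolic equations and prove weak convergence for the $L^2$ objective. Their network is still a source term. Networks in the diffusion coefficient are studied numerically in [3], and the well-posedness of neural turbulence closures is studied in [4]. We are not aware of an earlier theorem that identifies the long-time limit of an adjoint-trained network in the principal coefficient.

The authors of [1] report that long training of their closure can cause instability or overfitting at other Reynolds numbers. Their closure has additional inputs and is coupled to the $k$-$\epsilon$ equations, so our theorems do not apply to that computation. They exhibit a mechanism for such behavior in a simpler model with exact data.

It is known that a network can make the physical part of a hybrid model unidentifiable [5, 6]. Formula (1.4) determines what gradient descent does in such a situation. Generically its limit is not a minimizer at all, but the equation $0=0$.

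Several ingredients come from earlier work. The kernel limit follows [1, 7]. Conservation of the parameter norm for scale-invariant objectives is well known [8, 9]. Here the symmetry involves the untrained baseline, and it gives a conservation law in the infinite-width limit. Lemma 3.3 is a version of the tangential cone condition for the Landweber method [10, 11], and Step 4 of Section 5 adapts the Cauchy argument of those papers. That theory requires a solution that is nearby in $\mathcal H$, whereas in our main case $\mathcal H$ contains no solution. Comparison with smooth approximants is familiar from oversmoothing Tikhonov regularization [12]. The test function in Lemma 3.4 is taken from [13].

### 1.2 Organization of the Article

Section 2 states the results, and Section 3 collects a-priori bounds. Section 4 constructs the limit system. Section 5 proves (1.4), Section 6 proves the sharp lower bound, and Section 7 treats targets far from the baseline. Section 8 discusses prescribed pressure gradients and several Reynolds numbers.

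## 2 Main Results

We write $(f,g)=\int_Ufg\,dx$, and $\|\cdot\|$ is the norm of $L^2(U)$. Norms in $C^j$ are taken on $\bar U$ unless another set is indicated. We fix $k=2d+8$, an exponent that we have not optimized.

**Assumption 2.1.** The set $U\subset\mathbb R^d$, $d\ge1$, is bounded, open and connected, with $C^\infty$ boundary. The target $h$ solves (1.2) for a strictly positive $a^\dagger\in C^k(\bar U)$.

**Assumption 2.2.** The activation is $\sigma(z)=(1+e^{-z})^{-1}$. The initial parameters are i.i.d. with law $\mu_0$. Under $\mu_0$, the pair $(w,\eta)$ is standard Gaussian, and $c$ is bounded, centered and independent of $(w,\eta)$.

Define the features and the kernel

$$\Phi(x)=\big(\sigma(w\cdot x+\eta),\ c\sigma'(w\cdot x+\eta)x,\ c\sigma'(w\cdot x+\eta)\big),\qquad B(x,x';\mu)=\int\Phi(x)\cdot\Phi(x')\,d\mu .$$

The Hilbert space $\mathcal H$ consists of the functions $f(x)=\int\zeta\cdot\Phi(x)\,d\mu_0$ on $\bar U$. Its norm is the least $\|\zeta\|_{L^2(\mu_0)}$ over all such representations. The integral operator $T_B$ with kernel $B(\cdot,\cdot;\mu_0)$ is bounded from $L^1(U)$ to $\mathcal H$, and

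$$\langle T_Bg,f\rangle_{\mathcal H}=(g,f). \tag{2.1}$$

**Assumption 2.3.** The baseline $a_0$ belongs to $\mathcal H$ and is strictly positive on $\bar U$.

Positive constants are allowed, because $\int\sigma(w\cdot x+\eta)\,d\mu_0=\frac12$. These three assumptions hold throughout.

For a positive $a\in C(\bar U)$, let $(u_a,P(a))$ solve (1.2). Put $V=\{\varphi\in H^1_0(U):\int_U\varphi=0\}$. The state $u_a$ and the adjoint state $\hat u_a\in V$ satisfy

$$(a\nabla u_a,\nabla\varphi)=0,\qquad (a\nabla\hat u_a,\nabla\varphi)=(u_a-h,\varphi)\qquad\text{for all }\varphi\in V. \tag{2.2}$$

Set $\Psi(a)=\nabla u_a\cdot\nabla\hat u_a$. The limit system is

$$\dot a_t=T_B\Psi(a_t),\qquad a_{t=0}=a_0. \tag{2.3}$$

We abbreviate $u_t=u_{a_t}$, $J_t=J(a_t)$, $P_t=P(a_t)$ and $P^\dagger=P(a^\dagger)$. Both (1.3) and (2.3) are run as long as the viscosity is positive.

**Theorem 2.4.** *Equation (2.3) has a unique maximal positive solution in $C^1([0,T_*);\mathcal H)$, and*

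$$\dot J_t=-\|\dot a_t\|_{\mathcal H}^2,\qquad \|a_t\|_{\mathcal H}=\|a_0\|_{\mathcal H}. \tag{2.4}$$

*If $T_*<\infty$, then $a_t$ converges in $\mathcal H$, as $t\uparrow T_*$, to a function with minimum zero. For each $T<T_*$, the flow (1.3) exists on $[0,T]$ with probability tending to one, and $\sup_{t\le T}\|a^N_t-a_t\|_{C^0}\to0$ in probability as $N\to\infty$.*

The next theorem is our main result.

**Theorem 2.5.** *For every $M$ there are $\varepsilon_0,C>0$ with the following property. Suppose that $\|a^\dagger\|_{C^k}\le M$ and $\|a^\dagger-a_0\|_{C^1}\le\varepsilon_0$. Then $T_*=\infty$, and*

$$J_t\le \frac{C}{\log^{3k}(2+t)},\qquad \Big\|\frac{a_t}{P_t}-\frac{a^\dagger}{P^\dagger}\Big\|_{C^1}\le CJ_t^{1/(6k)}. \tag{2.5}$$

*Moreover, (1.4) holds in $C^1(\bar U)$. In particular, if $a^\dagger\notin\mathcal H$, then $P_t\to0$ and the network $a_t-a_0$ converges to $-a_0$.*

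**Remark 2.6.** By Lemma 3.1, $\mathcal H$ is a countable union of compact subsets of $C^\infty(\bar U)$, and hence is meagre there. Cancellation therefore occurs for a residual set of true viscosities in a $C^\infty$ neighborhood of $a_0$.

Suppose that such a model is trained at molecular viscosity $\nu$ and then used at $\nu'$. Its coefficient $\nu'-\nu+a_t$ tends to the constant $\nu'-\nu$. At any higher Reynolds number ($\nu'<\nu$), the coefficient is eventually negative on all of $\bar U$. At any lower Reynolds number, the predicted velocity tends to the laminar profile.

We next determine how much viscosity is left at a given accuracy. By (2.5), $a_t$ is uniformly comparable to $P_t$ for large $t$.

**Theorem 2.7.** *Let $x_0\in U$ satisfy $\nabla u_{a_0}(x_0)\ne0$, let $m>k$ be an odd integer, and put $p=3(m+1+d/2)$. Let $a^\dagger=a_0+\varepsilon|x-x_0|^m$ with $\varepsilon>0$ sufficiently small. For each $p'>p$ there are $c,C>0$ such that, for all large $t$,*

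$$c\,\Big(\log\frac1{P_t}\Big)^{-p'}\le J_t\le C\,\Big(\log\frac1{P_t}\Big)^{-p}.$$

*Thus $P_t=\exp\big(-J_t^{-1/p+o(1)}\big)$.*

We do not prove $J_t\to0$ for targets far from the baseline. Degeneration, however, requires no smallness.

**Theorem 2.8.** *Let $a^\dagger\notin\mathcal H$ be arbitrary. Then $\min_{\bar U}a_t\to0$ as $t\uparrow T_*$. If also $J_t\to0$, then $T_*=\infty$ and $a_t\to0$ in $C^1(\bar U)$.*

Theorems 2.4 and 2.5, together with the continuity of $J$, give the conclusion for finite networks.

**Corollary 2.9.** *Under the hypotheses of Theorem 2.5, let $a^\dagger\notin\mathcal H$. For every $\delta>0$ there is a time $\tau$ such that, for every $T\ge\tau$,*

$$\lim_{N\to\infty}\mathbb P\Big[J(a^N_t)+\|f^N(\cdot,\theta_t)+a_0\|_{C^0}\le\delta\ \text{ for all }t\in[\tau,T]\Big]=1 .$$

## 3 A-priori bounds

We use the standard $H^2$ and Schauder estimates, the strong maximum principle and Hopf's lemma [14]. From now on, $c$ and $C$ denote positive constants that may change from line to line.

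### 3.1 The kernel space

**Lemma 3.1.** *Closed balls of $\mathcal H$ are compact in $C^\infty(\bar U)$. Let $f\in\mathcal H$ and $\ell=\log(e+\|f\|_{\mathcal H})$. For every $j\ge1$ and every closed ball $D\subset U$,*

$$\|f\|_{C^2}\le C(1+\|f\|_{C^1})\,\ell^{5/2},\qquad \|f\|_{C^j(D)}\le C_{j,D}(1+\|f\|_{C^0})\,\ell^{3j/2}. \tag{3.1}$$

*Proof.* The function $\sigma$ is bounded and holomorphic on $|\operatorname{Im}z|\le1$, so $|\sigma^{(n)}|\le Cn!$ on $\mathbb R$. For a unit vector $v$, we have $\|(w\cdot v)^n\|_{L^2(\mu_0)}\le(2n)^{n/2}$. Differentiating the features gives

$$|\partial_v^nf|\le C^{n+1}n!\,n^{n/2}\|f\|_{\mathcal H}. \tag{3.2}$$

Compactness follows from (3.2), the Arzelà–Ascoli theorem and weak compactness in $\mathcal H$.

Take $n=\lceil\ell\rceil+j+1$ and $\delta=cn^{-1/2}$ with $c$ small. On a segment of length $\delta$ in direction $v$, both $f$ and $\partial_vf$ differ from their Taylor polynomials of degree $n-1$ by at most

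$$C(C\delta\sqrt n)^n\|f\|_{\mathcal H}\le Ce^{-n}\|f\|_{\mathcal H}\le C .$$

For a polynomial $Q$ of degree at most $n$, the Markov and Bernstein inequalities [15] give

$$|Q'(0)|\le \frac{2n^2}{\delta}\max_{[0,\delta]}|Q|,\qquad |Q^{(j)}(0)|\le C_j\Big(\frac n\delta\Big)^j\max_{[-\delta,\delta]}|Q| .$$

Apply the first inequality, with $j=1$, to the Taylor polynomial of $\partial_vf$. This bounds $\partial_v^2f(x)$ for $v$ in an interior cone of fixed aperture at $x$. A quadratic form is controlled by its values on such a cone, which proves the first bound in (3.1). For $x\in D$, apply the second inequality to the Taylor polynomial of $f$ in each direction, and polarize. ∎

If $f\in\mathcal H$ vanishes to infinite order at $x_0\in U$, the same remainder estimate with $n\asymp|x-x_0|^{-2}$ gives $|f(x)|\le Ce^{-c/|x-x_0|^2}$ near $x_0$. Hence $e^{-1/|x-x_0|}\notin\mathcal H$, which justifies the example in the introduction.

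The next lemma shows that frequency $n$ can be reached with norm $e^{Cn^{2/3}}$. This matches the exponent $3/2$ in (3.1).

**Lemma 3.2.** *Let $G\in L^1(\mathbb R^d)$ be real, with Fourier transform supported in $|\xi|\le n$, where $n\ge1$. There is $g\in\mathcal H$ such that*

$$\|g\|_{\mathcal H}\le e^{C_1n^{2/3}}\|G\|_{L^1},\qquad \|g-G\|_{C^0}\le Cn^de^{-n^{2/3}}\|G\|_{L^1}.$$

*In particular, $\mathcal H$ is dense in $C(\bar U)$.*

*Proof.* Let $U\subset\{|x|\le\rho\}$, and put $\omega=n^{2/3}$ and $L=(\rho+1)\sqrt\omega$. Define

$$S=\int_{\mathbb R}\sigma'(y)e^{-i\omega y}dy=\frac{\pi\omega}{\sinh\pi\omega},\qquad \chi(\eta)=\frac1{\sqrt\pi}\int_{-L}^Le^{-(\eta-y)^2}dy .$$

For real $|z|\le\rho\sqrt\omega$, consider

$$E=\int_{\mathbb R}\sigma'(z+\eta)e^{-i\omega\eta}(1-\chi(\eta))\,d\eta .$$

Move the contour to $\operatorname{Im}\eta=-2\pi$. The function $\sigma'$ has period $2\pi i$, and $\chi$ is entire and bounded in the strip, uniformly in $L$. The shifted integral is therefore $O(e^{-2\pi\omega})$.

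The contour crosses one pole, $\eta_0=-z-i\pi$, where $\sigma'(z+\eta)$ has principal part $-(\eta-\eta_0)^{-2}$. Since $L-|z|\ge\sqrt\omega$, we have $|1-\chi(\eta_0)|+|\chi'(\eta_0)|\le Ce^{-\omega}$. The residue is thus $O(\omega e^{-\pi\omega-\omega})$, and $|E|\le CSe^{-\omega}$. Integration by parts now gives

$$e^{i\omega z}=\int_{\mathbb R}\sigma(z+\eta)\kappa(\eta)\,d\eta+O(e^{-\omega}),\qquad \kappa=-S^{-1}(e^{-i\omega\eta}\chi)'.$$

Insert this, with $z=w\cdot x$, into

$$G(x)=\Big(\frac\omega{2\pi}\Big)^d\int_{|w|\le\sqrt\omega}\hat G(\omega w)e^{i\omega w\cdot x}dw,$$

and let $g$ be the real part of the resulting double integral. The error bound follows from $|\hat G|\le\|G\|_{L^1}$.

Dividing the coefficient of $\sigma(w\cdot x+\eta)$ by the Gaussian density gives a representation of $g$ in $\mathcal H$, so

$$\|g\|_{\mathcal H}^2\le C\omega^{2d}\|G\|_{L^1}^2\int_{|w|\le\sqrt\omega}e^{|w|^2/2}dw\int_{\mathbb R}|\kappa|^2e^{\eta^2/2}d\eta .$$

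Finally, $|\kappa(\eta)|\le Ce^{\pi\omega}e^{-(|\eta|-L)_+^2}$. The right-hand side is therefore at most $e^{C\omega}\|G\|_{L^1}^2$. ∎

### 3.2 The elliptic problem

The number $P(a)$ is the minimum of $(a\nabla v,\nabla v)$ over $v\in H^1_0(U)$ with $\int_Uv=1$, and it is attained at $u_a$. Hence $P$ is positive, monotone and continuous. For $\lambda>0$,

$$u_{\lambda a}=u_a,\qquad P(\lambda a)=\lambda P(a),\qquad \Psi(\lambda a)=\lambda^{-1}\Psi(a). \tag{3.3}$$

Subtracting the equations (2.2) for two coefficients shows that $u_a$ and $\hat u_a$ in $H^1_0$, and $\Psi(a)$ in $L^1$, are bounded and Lipschitz functions of $a\in C(\bar U)$ on each set $\{K^{-1}\le a\le K\}$.

Put $q_0=a_0/P_0$ and $q^\dagger=a^\dagger/P^\dagger$. Let $\mathcal N=\{q\in C^1(\bar U):\|q-q_0\|_{C^1}\le\delta_0\}$.

**Lemma 3.3.** *There is $0<\delta_0\le\frac12\min q_0$, depending only on $U$ and $a_0$, such that for all $q,b\in\mathcal N$ and $r=u_q-h$,*

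$$\|\Psi(q)\|_{L^1}\le C\|r\|,\qquad \big|(b,\Psi(q))-(u_q-u_b,r)\big|\le\tfrac14\|u_q-u_b\|\,\|r\| .$$

*Proof.* Write $\hat u=\hat u_q$. The energy estimates $\|\nabla u_q\|\le C$ and $\|\nabla\hat u\|\le C\|r\|$ give the first bound.

By (2.2), $-\operatorname{div}(q\nabla\hat u)=r+\hat P$ for a constant $\hat P$. Testing with $u_q$ gives $\hat P=-(r,u_q)$, so $|\hat P|\le C\|r\|$.

Let $v=u_q-u_b\in V$ and $y=b/q-1$. Since $(b\nabla u_b,\nabla\hat u)=0$, testing the adjoint equation with $v$ and with $yv$ gives

$$(b,\Psi(q))=(b\nabla v,\nabla\hat u)=(v,r)+(yv,r+\hat P)-(qv\nabla y,\nabla\hat u).$$

We have $\|y\|_{C^1}\le C\delta_0$, so the last two terms are bounded by $C\delta_0\|v\|\|r\|$. It remains to take $\delta_0$ small. ∎

We fix this $\delta_0$. In Theorem 2.5 we take $\varepsilon_0$ small enough that $\|q^\dagger-q_0\|_{C^1}\le\delta_0/4$. Constants may depend on $U$, $\mu_0$, $a_0$ and $M$, but they stay bounded as $\varepsilon_0$ decreases.

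**Lemma 3.4.** *For any $a^\dagger$ in Assumption 2.1, there is $c>0$ such that*

$$\big(z\nabla h,\nabla(zh/q^\dagger)\big)\ge c\|z\|^2\qquad\text{for all } z\in C^1(\bar U). \tag{3.4}$$

*Assume in addition the hypotheses of Theorem 2.5. If $q\in\mathcal N\cap C^2(\bar U)$ and $u\in H^1_0(U)$ solves $-\operatorname{div}(q\nabla u)=1$, then*

$$\|q-q^\dagger\|_{C^1}\le C\|u-h\|^{2/k}\,(1+\|q\|_{C^2}). \tag{3.5}$$

*Proof.* Put $y=z/q^\dagger$. Testing $-\operatorname{div}(q^\dagger\nabla h)=1$ with $y^2h$ gives

$$(z\nabla h,\nabla(yh))=\frac12\int_Uy^2\big(q^\dagger|\nabla h|^2+h\big)\,dx .$$

The weight in parentheses is positive on $\bar U$, by the maximum principle and Hopf's lemma. This proves (3.4). Under the hypotheses of Theorem 2.5, $\|h\|_{C^2}\le C$, and $h\to u_{a_0}$ in $C^1$ as $\varepsilon_0\to0$. The constant $c$ is then uniform.

Now let $z=q-q^\dagger$, $r=u-h$ and $\varphi=zh/q^\dagger$. Subtracting the two equations and using $r\in H^1_0(U)$, we obtain

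$$c\|z\|^2\le(z\nabla h,\nabla\varphi)=-(q\nabla r,\nabla\varphi)=(r,\operatorname{div}(q\nabla\varphi))\le C\|r\|\,\|z\|_{C^2}.$$

Insert this into the Gagliardo–Nirenberg inequality $\|z\|_{C^1}\le C\|z\|^{2/(d+4)}\|z\|_{C^2}^{(d+2)/(d+4)}$. The result is

$$\|z\|_{C^1}\le C\|r\|^{1/(d+4)}\|z\|_{C^2}^{(d+3)/(d+4)},$$

which implies (3.5), since $2/k=1/(d+4)$. ∎

## 4 Well-posedness of the limit system, proof of Theorem 2.4

The derivative $u'\in V$ of $u_a$ in the direction $b$ satisfies $(a\nabla u',\nabla\varphi)=-(b\nabla u_a,\nabla\varphi)$ for $\varphi\in V$. Therefore

$$DJ(a)[b]=(u_a-h,u')=(a\nabla\hat u_a,\nabla u')=-(b,\Psi(a)).$$

The map $T_B\Psi$ is locally Lipschitz on the open set of positive functions in $\mathcal H$. This gives a unique maximal solution, and (2.1) gives the first identity in (2.4). For the second, take $\varphi=\hat u_{a_t}$ in the state equation:

$$\langle a_t,\dot a_t\rangle_{\mathcal H}=(a_t\nabla u_t,\nabla\hat u_{a_t})=0 .$$

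The first identity also implies $\|a_t-a_{t'}\|_{\mathcal H}^2\le J_0|t-t'|$. If $T_*<\infty$, then $a_t$ has a limit in $\mathcal H$. This limit is nonnegative, and by maximality it is not strictly positive.

We turn to finite networks. Let $\mu^N_t$ be the empirical measure of the parameters. The chain rule gives

$$\dot a^N_t(x)=\int_UB(x,x';\mu^N_t)\,\Psi(a^N_t)(x')\,dx'.$$

The initial output weights are independent and centered, so $\mathbb E\|f^N(\cdot,\theta_0)\|^2_{H^j(U)}\le C_jN^{1-2\beta}$. Taking $j>d/2$ shows that $a^N_0\to a_0$ uniformly, in probability.

Fix $T<T_*$, and choose $K$ with $2/K\le a_t\le K/2$ on $[0,T]$. Stop (1.3) at time $T$, or earlier if $a^N_t$ leaves $\{K^{-1}\le a\le K\}$. Until then, $\|\Psi(a_t^N)\|_{L^1}\le C$, and so

$$|\dot c^i_t|\le CN^{\beta-1},\qquad |\dot w^i_t|+|\dot\eta^i_t|\le C|c^i_t|N^{\beta-1}.$$

Consequently $|B(x,x';\mu^N_t)-B(x,x';\mu^N_0)|\le CN^{\beta-1}$. By the uniform law of large numbers for a bounded continuous integrand on $\bar U\times\bar U$,

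$$\Delta_N=\sup_{x,x'}|B(x,x';\mu^N_0)-B(x,x';\mu_0)|\to0\quad\text{in probability}.$$

Gronwall's lemma now gives, up to the stopping time,

$$\|a^N_t-a_t\|_{C^0}\le C_T\big(\|a^N_0-a_0\|_{C^0}+N^{\beta-1}+\Delta_N\big).$$

The right-hand side tends to zero in probability. Hence the stopping time equals $T$ with probability tending to one. ∎

## 5 Convergence and cancellation, proof of Theorem 2.5

Define the normalized viscosity and a new clock by

$$q_t=\frac{a_t}{P_t},\qquad s(t)=\int_0^t\frac{d\tau}{P_\tau}.$$

Then $-\operatorname{div}(q_t\nabla u_t)=1$. By (2.4), $P_t\le P(1)\|a_t\|_{C^0}\le C$, so $s(t)\ge ct$. By (2.1) and (3.3), for $t'\le t$ and $b\in\mathcal H$,

$$\langle a_t-a_{t'},b\rangle_{\mathcal H}=\int_{t'}^t(b,\Psi(q_\tau))\,ds(\tau). \tag{5.1}$$

Let $T_1\in(0,T_*]$ be the supremum of the times up to which $q_t$ stays in $\mathcal N$. We work on $[0,T_1)$ and will show that $T_1=\infty$.

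**Step 1: the speed of degeneration.** By conservation of the norm, $\frac12\|a_t-a_{t'}\|_{\mathcal H}^2=\langle a_t-a_{t'},a_t\rangle_{\mathcal H}$. For $\tau\le t$, monotonicity of $J$ gives $\|u_\tau-u_t\|\le2\|u_\tau-h\|$. Lemma 3.3 then yields $|(q_t,\Psi(q_\tau))|\le5J_\tau$. Taking $b=a_t=P_tq_t$ in (5.1), we find

$$\|a_t-a_{t'}\|_{\mathcal H}^2\le10\,P_t\int_{t'}^tJ_\tau\,ds(\tau). \tag{5.2}$$

Suppose that $P_t\le P_0/2$. Since $q_t\le\frac32q_0$, we have $a_t\le\frac34a_0$, and hence $\|a_t-a_0\|_{\mathcal H}\ge c$. Then (5.2) with $t'=0$ gives $P_t\,s(t)\ge c$. In all cases, therefore,

$$\frac1{P_t}\le C(1+s(t)),\qquad \|q_t\|_{\mathcal H}\le C(1+s(t)). \tag{5.3}$$

**Step 2: decay of the objective.** Let $b\in\mathcal H$ and $\tilde b\in\mathcal N$, and put

$$\delta=\|u_{\tilde b}-h\|+\|b-\tilde b\|_{C^0}.$$

With $r=u_\tau-h$, the two bounds of Lemma 3.3 give

$$(b,\Psi(q_\tau))\ge\tfrac34\|r\|^2-C\delta\|r\|\ge J_\tau-C\delta^2.$$

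Insert this into (5.1) with $t'=0$. The left-hand side is at most $2\|a_0\|_{\mathcal H}\|b\|_{\mathcal H}$, and $J$ is nonincreasing. Thus

$$J_t\le C\delta^2+\frac{C\|b\|_{\mathcal H}}{s(t)}. \tag{5.4}$$

To choose $b$, extend $(a^\dagger-a_0)/P^\dagger$ to a function $F\in C^k(\mathbb R^d)$, supported in a fixed ball, with $\|F\|_{C^k(\mathbb R^d)}\le C$. Take a real Schwartz function $\phi$ whose Fourier transform equals $1$ on $|\xi|\le\frac12$ and vanishes for $|\xi|\ge1$. Put $F_n=F*(n^d\phi(n\,\cdot))$ for real $n\ge1$. All moments of $\phi$ of positive order vanish, so Taylor's formula gives

$$\|F_n-F\|_{C^i}\le Cn^{i-k}\qquad (i=0,1).$$

Also $\|F_n\|_{L^1}\le C$. Let $g_n$ be the approximation of $F_n$ from Lemma 3.2, and set

$$\tilde b_n=a_0/P^\dagger+F_n,\qquad b_n=a_0/P^\dagger+g_n.$$

For $n$ larger than a constant, $\tilde b_n\in\mathcal N$, and the corresponding error satisfies $\delta_n\le Cn^{-k}$. When $s(t)$ is large, choose $n$ by $C_1n^{2/3}=\frac14\log s(t)$. Then $\|b_n\|_{\mathcal H}\le Cs(t)^{1/4}$, and (5.4) becomes

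$$J_t\le C\delta_n^2+Cs(t)^{-3/4},\qquad n\asymp\log^{3/2}s(t). \tag{5.5}$$

For bounded $s(t)$ we use $J_t\le J_0\le C$. Together these give

$$J_t\le C\log^{-3k}(2+s(t)). \tag{5.6}$$

**Step 3: the viscosity keeps its shape.** By (3.1) and (5.3), $\|q_t\|_{C^2}\le C\log^{5/2}(2+s(t))$. Now (3.5) and (5.6) give

$$\|q_t-q^\dagger\|_{C^1}\le CJ_t^{1/k}\log^{5/2}(2+s(t))\le CJ_t^{1/(6k)}. \tag{5.7}$$

We have $J_t\le J_0\le C\varepsilon_0^2$. For small $\varepsilon_0$, the right-hand side of (5.7) is therefore at most $\delta_0/4$. Hence $\|q_t-q_0\|_{C^1}\le\delta_0/2$ on $[0,T_1)$, and continuity gives $T_1=T_*$.

By (5.3), $\dot s\le C(1+s)$. If $T_*$ were finite, $s$ would be bounded. Then $P_t$, and with it $\min a_t$, would be bounded away from zero, contrary to Theorem 2.4. So $T_*=\infty$. The bounds (2.5) follow from (5.6), (5.7) and $s(t)\ge ct$.

**Step 4: identification of the limit.** Suppose that $a^\dagger\notin\mathcal H$. If $P_t\to\lambda>0$ along a sequence of times tending to infinity, then $a_t\to\lambda q^\dagger$ uniformly along that sequence. By (2.4) and Lemma 3.1, this would imply $q^\dagger\in\mathcal H$. Hence $P_t\to0$, and $a_t=P_tq_t\to0$ in $C^1$.

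Suppose instead that $a^\dagger\in\mathcal H$. Take $b=\tilde b=q^\dagger$ in Step 2, so that $\delta=0$. Then (5.1) gives $\int_0^\infty J_\tau\,ds(\tau)<\infty$. By (5.2) and $P_t\le C$, the trajectory $a_t$ is Cauchy in $\mathcal H$. Its limit has norm $\|a_0\|_{\mathcal H}$ and, by (5.7), is a nonnegative multiple of $a^\dagger$. This proves (1.4). ∎

## 6 The sharp lower bound, proof of Theorem 2.7

The function $|x-x_0|^m$ belongs to $C^k$ but not to $C^\infty$. For small $\varepsilon$, Theorem 2.5 therefore applies, $P_t\to0$, and $v=\nabla h(x_0)\ne0$. Put $\gamma=m+1+d/2$, so that $p=3\gamma$. In this section, constants may depend on $\varepsilon$, $m$, $x_0$ and $p'$.

**Lower bound.** We show that $u_t$ is smooth on a scale determined by $P_t$, and then test the equation on a slightly finer scale.

Since $q_t\in\mathcal N$, the states $u_t$ are bounded in $C^{1,1/2}(\bar U)$. They therefore converge to $h$ in $C^1$. Put

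$$R=\log^{3/2}(e+\|q_t\|_{\mathcal H})\asymp\log^{3/2}(1/P_t).$$

By (3.1), $\|q_t\|_{C^j(D)}\le C_jR^j$ on a fixed ball $D\subset U$ centered at $x_0$. Rescale balls of radius $1/R$ in $D$ to unit size. The rescaled coefficient is bounded below and is bounded in every $C^j$. Interior estimates give $\|u_t\|_{C^j(D')}\le C_jR^j$ on a smaller concentric ball $D'$.

Write $q_t-q^\dagger=y_t-(\varepsilon/P^\dagger)|x-x_0|^m$, where $y_t=q_t-a_0/P^\dagger$. Then

$$\|y_t\nabla u_t\|_{C^j(D')}\le C_jR^{j+1}. \tag{6.1}$$

For $\varphi\in C_c^\infty(U)$, the equations for $u_t$ and $h$ give

$$(y_t\nabla u_t,\nabla\varphi)-\frac\varepsilon{P^\dagger}\big(|x-x_0|^m\nabla u_t,\nabla\varphi\big)=\big(u_t-h,\operatorname{div}(q^\dagger\nabla\varphi)\big). \tag{6.2}$$

Let $\alpha=p'/p-1>0$ and $n=R^{1+\alpha}$. Fix $j$ with $\alpha j>1+m(1+\alpha)$. The function $v\cdot\nabla|x|^m$ is not a polynomial on the unit ball. We can therefore choose a smooth $\psi$, compactly supported in that ball, that is orthogonal to all polynomials of degree at most $j$ and satisfies $\int|x|^m\,v\cdot\nabla\psi\,dx=1$.

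Take $\varphi(x)=\psi(n(x-x_0))$. Taylor's formula and (6.1) give, as $t\to\infty$,

$$|(y_t\nabla u_t,\nabla\varphi)|\le Cn^{1-d-j}R^{j+1}=o(n^{1-d-m}).$$

Since $u_t\to h$ in $C^1$,

$$\big(|x-x_0|^m\nabla u_t,\nabla\varphi\big)=n^{1-d-m}(1+o(1)).$$

The right-hand side of (6.2) has absolute value at most $Cn^{2-d/2}\|u_t-h\|$. It follows that $\|u_t-h\|\ge cn^{-\gamma}$, and so

$$J_t\ge cR^{-2\gamma(1+\alpha)}\ge c\,(\log(1/P_t))^{-p'}.$$

**Upper bound.** We improve the estimate for $\delta_n$ in (5.5). Choose the extension $F$ to be $(\varepsilon/P^\dagger)|x-x_0|^m$ times a smooth cutoff equal to one near $\bar U$. Then $|\hat F(\xi)|\le C(1+|\xi|)^{-m-d}$, and hence

$$\|F-F_n\|_{H^{-1}(\mathbb R^d)}\le Cn^{-\gamma}.$$

Outside any fixed neighborhood of $x_0$, the function $F$ is smooth, and $F-F_n$ decays uniformly faster than every power of $n$.

Let $z=u_{\tilde b_n}-h\in V$, and let $\zeta\in V$ solve $(\tilde b_n\nabla\zeta,\nabla\varphi)=(z,\varphi)$ for all $\varphi\in V$. As in Lemma 3.3, $-\operatorname{div}(\tilde b_n\nabla\zeta)$ equals $z$ plus a constant of size at most $C\|z\|$. Since $\tilde b_n\in\mathcal N$, we have $\|\zeta\|_{H^2}\le C\|z\|$. By (2.2),

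$$\|z\|^2=-(\tilde b_n\nabla h,\nabla\zeta)=(F-F_n,\nabla h\cdot\nabla\zeta).$$

Split the last integral with a cutoff that is compactly supported in $U$ and equals one near $x_0$. Use the $H^{-1}$ bound for the inner part and the uniform bound for the outer part. This gives $\|z\|^2\le Cn^{-\gamma}\|\zeta\|_{H^2}$, and hence $\delta_n\le Cn^{-\gamma}$.

Now (5.5) and (5.3) give $J_t\le C(\log s(t))^{-3\gamma}\le C(\log(1/P_t))^{-p}$. ∎

## 7 Targets far from the baseline, proof of Theorem 2.8

**Lemma 7.1.** *Let $a^\dagger\notin\mathcal H$. If the positive functions $b_n$ are bounded in $\mathcal H$ and $J(b_n)\to0$, then $b_n\to0$ in $C^1$.*

*Proof.* Every subsequence has a further subsequence along which $b_n\to b\in\mathcal H$ in $C^1$ and $P(b_n)\to\lambda\ge0$. For $\varphi\in C_c^\infty(U)$, pass to the limit in

$$-(u_{b_n},\operatorname{div}(b_n\nabla\varphi))=P(b_n)\,(1,\varphi).$$

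We obtain $((b-\lambda q^\dagger)\nabla h,\nabla\varphi)=0$, and this extends to all $\varphi\in H^1_0(U)$. By (3.4), $b=\lambda q^\dagger$. Since $q^\dagger\notin\mathcal H$, we must have $\lambda=0$. ∎

*Proof of Theorem 2.8.* If $J_t\to0$, then $a_t\to0$ in $C^1$, by (2.4) and Lemma 7.1. For finite $T_*$ this convergence would also hold in $\mathcal H$, contradicting (2.4). This proves the second assertion.

For finite $T_*$, the first assertion is part of Theorem 2.4. Suppose that $T_*=\infty$ and that $\min a_{t_n}\ge c$ for some $t_n\to\infty$. Passing to a subsequence, we may assume that $a_{t_n}$ converges uniformly to a positive $a\in\mathcal H$.

Since $\int_0^\infty\|\dot a_t\|^2_{\mathcal H}\,dt<\infty$, there are $t_n'\in[t_n,t_n+1]$ such that $\dot a_{t_n'}\to0$ and $a_{t_n'}-a_{t_n}\to0$ in $\mathcal H$. Thus $T_B\Psi(a)=0$. By (2.1) and the density of $\mathcal H$ in $C(\bar U)$, we get $\Psi(a)=0$.

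The adjoint $\hat u_a$ belongs to $C^1(\bar U)$, so we may test (1.2) with $\hat u_a^2$:

$$P(a)\|\hat u_a\|^2=2(a\hat u_a,\Psi(a))=0 .$$

Therefore $\hat u_a=0$. Taking $\varphi=u_a-h\in V$ in (2.2) gives $u_a=h$. It follows that $J_t\to0$, and the second assertion yields $a=0$, a contradiction. ∎

## 8 Extensions

**Prescribed pressure gradient.** Replace (1.2) by

$$-\operatorname{div}(a\nabla u)=P^\dagger\ \text{ in }U,\qquad u=0\ \text{ on }\partial U, \tag{8.1}$$

and take $V=H^1_0(U)$ in the adjoint equation. The true flow $h$ is unchanged. The proof in Section 4 still applies, except for conservation of the norm.

**Theorem 8.1.** *For (8.1), under the hypotheses of Theorem 2.5 with a possibly smaller $\varepsilon_0$, the limit flow exists for all time. It satisfies $J_t\le C\log^{-3k}(2+t)$, and $a_t\to a^\dagger$ in $C^1(\bar U)$.*

*Proof.* The state equations now give $(b-a,\Psi(a))=(b\nabla(u_a-u_b),\nabla\hat u_a)$. The proof of Lemma 3.3, with $\hat P=0$, estimates this quantity when $a/P^\dagger$ and $b/P^\dagger$ lie in $\mathcal N$.

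Put $q_t=a_t/P^\dagger$. For small $\varepsilon_0$, this starts in the interior of $\mathcal N$. While it stays in $\mathcal N$, the argument of Step 2 in Section 5 gives

$$\frac d{dt}\,\frac12\|a_t-P^\dagger b_n\|^2_{\mathcal H}=(a_t-P^\dagger b_n,\Psi(a_t))\le-J_t+Cn^{-2k}.$$

Integrate over $[0,t]$ and, for large $t$, choose $C_1n^{2/3}=\frac14\log t$. This gives (5.6) with $t$ in place of $s(t)$.

The energy identity gives $\|a_t\|_{\mathcal H}\le\|a_0\|_{\mathcal H}+\sqrt{tJ_0}$. Hence (5.7) also holds with $t$ in place of $s(t)$. Since $J_0\le C\varepsilon_0^2$, the function $q_t$ never leaves $\mathcal N$. The flow is therefore global, and $q_t\to q^\dagger$ in $C^1$. ∎

Thus two ways of driving the same physical flow lead, from the same velocity data, to different closures.

**Several Reynolds numbers.** The closure in [1] has the form $f_1+(C_R/\mathrm{Re})f_2$. Its analogue here is

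$$a^{(j)}=\nu_j+f_1+\nu_jf_2,$$

with two independently initialized networks and one copy of (1.2) for each molecular viscosity $\nu_j$. For the sum of the objectives, the limit system is $\dot f_1=\sum_jT_B\Psi_j$ and $\dot f_2=\sum_j\nu_jT_B\Psi_j$, where $\Psi_j$ belongs to the $j$-th flow. Therefore

$$\frac d{dt}\Big(\|f_1\|_{\mathcal H}^2+\|1+f_2\|_{\mathcal H}^2\Big)=2\sum_j(a^{(j)},\Psi_j)=0 .$$

Suppose that the objective tends to zero and that the true viscosities at two distinct values $\nu_j$ lie outside $\mathcal H$. Lemma 7.1 then gives $f_1\to0$ and $f_2\to-1$ uniformly. For this form of closure, fitting data at several Reynolds numbers cancels the viscosity at every Reynolds number.

**Open questions.** Our results concern continuous-time training of a network with input $x$ and no sign constraint, and they take $N\to\infty$ before $t\to\infty$. We have not determined the long-time behavior at fixed width or fixed step size, or for closures that take the solution as input. It also remains open whether $J_t\to0$ for every smooth positive $a^\dagger$.
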